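\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\overline{N}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\RatB}{\mathcal{R}^{\beta}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\Games}{\mathcal{U}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Who Must Observe Whom:\\ The Networks That Force Nash Play\\ in Generic Smooth Games}}
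\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Network rationalizability predicts play when rationality is common knowledge and each player sees only her neighbors' strategies. We ask how much observation is needed before it predicts Nash equilibrium. We consider generic smooth $n$-player games with $d$-dimensional strategies, payoffs strictly concave in the player's own strategy, and interior best responses.

The answer is given by a threshold cascade, which a player joins once it has at least as many members as there are players she does not observe. Under point conjectures, if the cascade stops at $c$ members, the predicted set generically has dimension at most $d(n-c)$, and it has at least this dimension on an open set of games. It generically equals the set of Nash equilibria if and only if $c=n$ and every player has a directed path to all players but at most one. For $n\ge3$ the sparsest such networks have $\binom n2+1$ links, about half of the complete network. Under belief conjectures, provided $d\ge n-2$, a stricter cascade gives both the dimension and an exact condition for Nash play. That condition is no longer sufficient for any smaller $d$. The same networks force equilibrium play in almost every finite game with logit noise in which the players have the same, sufficiently large, number of actions.
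\end{abstract}

\medskip
\noindent\textbf{Keywords:} rationalizability, peer-confirming equilibrium, observation networks, epistemic conditions for Nash equilibrium, genericity, parking functions.

\noindent\textbf{JEL Classification:} C62, C72, D83, D85.

\section{Introduction}

Rational players who all know one another's strategies play a Nash equilibrium \cite{AB}. If they know none of them, common knowledge of rationality delivers only rationalizability \cite{Bernheim,Pearce}, which often leaves a continuum of outcomes. Few applications of equilibrium analysis involve players who watch everyone else. It is therefore natural to ask which of these observations can be dispensed with, because players can reconstruct them by reasoning.

FayazBakhsh and Fazli \cite{FF} provide a framework in which the question is precise. A directed network $G$ specifies whose strategy each player sees. A profile is predicted if every player can justify her strategy by predicted profiles consistent with what she sees. Justifications may be single profiles (\emph{point conjectures}) or distributions (\emph{belief conjectures}), which gives predicted sets
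\[
  \NE\;\subseteq\;\Rat\;\subseteq\;\RatB .
\]
All three coincide on the complete network. FayazBakhsh and Fazli show that in a two-player finite game one link already confines the observed player to her equilibrium strategies \cite[Theorem~4.1]{FF}. She knows that her observer responds correctly, and this partly replaces the link she lacks.

We determine how far such reasoning goes with many players. If equilibrium is required in every game, it does not go far: nobody may miss two opponents (Example~\ref{ex:all}). For \emph{generic} games the answer is very different. We work with smooth games in which strategies have a common dimension $d$, payoffs are strictly concave in the own strategy, and best responses are interior. Call the players whom $i$ does not observe her \emph{blind spots}. A player with no blind spots best-responds to the truth, so her first-order condition holds at every predicted profile. A player with one blind spot must respect that condition in her conjecture. This uses up her freedom, so her own first-order condition becomes a second restriction. Two restrictions use up the freedom of a player with two blind spots, and so on. We show that this cascade gives exactly the right count.

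\begin{enumerate}[label=(\arabic*)]
  \item \textbf{Degrees determine the generic dimension bound.} If the cascade stops at $c$ players, then $\dim\Rat\le d(n-c)$ generically, and $\dim\Rat\ge d(n-c)$ on a non-empty open set of games (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The number $c$ depends only on how many players each player observes.
  \item \textbf{An exact condition for Nash play.} Generically $\Rat=\NE$ if and only if the cascade reaches everyone and each player has a directed path to all players but at most one. In that case $n+1$ rounds of elimination suffice (Theorem~\ref{thm:nash}). A hierarchy with one added link from bottom to top qualifies, and for $n\ge3$ no network with fewer links does. A network in which everybody misses just one opponent does not qualify.
  \item \textbf{Beliefs raise the thresholds by one.} For $d\ge n-2$, a stricter cascade gives the dimension of $\RatB$ in the same sense, and $\RatB=\NE$ generically if and only if this cascade reaches everyone. The bound on $d$ in this characterization is sharp (Example~\ref{ex:small}).
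  \item \textbf{Finite games with noise.} On the networks in (2) and (3), the respective predicted set equals the set of logit equilibria for almost every finite game with logit noise, at any given noise level, provided the common number of actions is large in terms of $n$ (Theorem~\ref{thm:logit}). Here we prove sufficiency only.
\end{enumerate}
Table~\ref{tab:summary} collects the results on smooth games.

\begin{table}[t]
\centering
\caption{Generic smooth games with $n\ge3$ players. Player $i$ has the set $B_i$ of blind spots, and $C$ is the current membership of the cascade.}
\label{tab:summary}
\vspace{2pt}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{3.9cm} >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X}
\toprule
 & \textbf{Point conjectures} ($d\ge1$) & \textbf{Belief conjectures} ($d\ge n-2$)\\
\midrule
Player $i$ joins when & $|B_i|\le|C|$ & $|B_i|<|C|$, or $B_i\subseteq C$ and $|C|\le1$\\
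\addlinespace[2pt]
Sharp dimension bound & $d(n-c(G))$ & $d(n-c^\beta(G))$\\
\addlinespace[2pt]
Nash play is forced iff & $c(G)=n$ and everyone reaches all but at most one player & $c^\beta(G)=n$\\
\addlinespace[2pt]
Rounds that suffice & $n+1$ & $n$\\
\addlinespace[2pt]
Fewest links forcing it & $\binom n2+1$ & $\binom n2+n-2$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related literature.}
\emph{Conjectural equilibrium on networks.} We take the solution concepts from \cite{FF}, which studies their structure and complexity in finite games. The belief variant is a case of rationalizable conjectural equilibrium \cite{RW,Esponda}. On undirected networks it is essentially the simultaneous-move case of Lipnowski and Sadler's peer-confirming equilibrium \cite{LS}. The idea that a well-connected player's behavior can coordinate poorly connected players appears in their work. We know of no earlier characterization of the networks on which these concepts generically reduce to Nash equilibrium.

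\emph{Epistemic conditions.} Bach and Tsakas \cite{BT} weaken the conditions of Aumann and Brandenburger \cite{AB} by imposing them only on certain pairs of players. Their hypotheses concern knowledge of other players' conjectures and consistency of beliefs. Here a link reveals only a strategy, and there is no common prior.

\emph{Generic revelation.} Radner \cite{Radner} and Allen \cite{Allen} use genericity and dimension counts to show that prices reveal private information. Our argument is of the same family. The additional difficulty is that the states to be distinguished are themselves the unknown predicted set, so a whole tree of conjectures about conjectures must be counted at once.

\emph{Combinatorics.} The cascade is Granovetter's threshold process \cite{Granovetter}, and its completion is the parking-function condition of Konheim and Weiss \cite{KW}. Lemma~\ref{lem:hall} is a condition of Hall's type \cite{Hall}. Our count of values minus equations resembles Hrushovski's predimension \cite{Hrushovski}.

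\section{Model}\label{sec:model}

\subsection{Smooth games, networks and self-sustaining sets}

The players are $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ chooses $x_i$ from a compact convex set $X_i\subset\R^d$ with non-empty interior, where $d\ge1$. After an affine change of coordinates, $X_i\supseteq[-1,1]^d$. Let $X=\prod_iX_i$, and for payoffs $u=(u_i)_{i\in N}\in C^\infty(X)^n$ write $g_i=\nabla_{x_i}u_i$. We call $u$ a \emph{smooth game} if, for every $i$,
\begin{enumerate}[label=(\alph*)]
  \item the Hessian of $u_i$ with respect to $x_i$ is negative definite on $X$;
  \item $\langle g_i(x),\nu\rangle<0$ whenever $x_i\in\partial X_i$ and $\nu$ is an outward unit normal to $X_i$ at $x_i$.
\end{enumerate}
The smooth games form an open subset $\Games$ of the Fr\'echet space $C^\infty(X)^n$. A property holds \emph{generically} if it holds on a residual subset of $\Games$. By Baire's theorem, such a property cannot fail on a non-empty open set. Throughout, $\dim$ is Hausdorff dimension.

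Our examples are \emph{tracking games}, in which $u_i=\langle x_i,f_i(x_{-i})\rangle-\frac12|x_i|^2$ for smooth targets $f_i$ with values in $[-\frac12,\frac12]^d$. They belong to $\Games$ and have $g_i=f_i-x_i$. Scalar functions act on vectors coordinatewise, and $\one=(1,\dots,1)\in\R^d$.

An \emph{observation network} is a loopless directed graph $G=(N,E)$. Player $i$ \emph{observes} the players in $N_i=\{j:(i,j)\in E\}$ and \emph{knows} those in $\cN_i=N_i\cup\{i\}$. Her \emph{view} of a profile $x$ is $x_{\cN_i}$. Her \emph{blind spots} form the set $B_i=N\setminus\cN_i$, of size $b_i$.

\begin{definition}[Network rationalizability \cite{FF}]
A \emph{justification} of $i$ at $x$ from $S\subseteq X$ is a finitely supported distribution $\mu$ on $\{y\in S:y_{\cN_i}=x_{\cN_i}\}$ against which $x_i$ is a best response. Under \emph{point conjectures} $\mu$ must have one atom, and under \emph{belief conjectures} it is unrestricted. A set $S$ is \emph{self-sustaining} if every player has a justification from $S$ at every $x\in S$. The unions of the self-sustaining sets of the two kinds are $\Rat=\Rat(u,G)$ and $\RatB=\RatB(u,G)$.
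\end{definition}

By (a) and (b), the best response to any belief is unique and interior. For $\mu$ as in the definition,
\begin{equation}\label{eq:foc}
  x_i\text{ is a best response to }\mu\iff\sum_y\mu(y)\,g_i(y)=0 .
\end{equation}
By Carath\'eodory's theorem, $d+1$ atoms always suffice.

Let $\Rat_0=X$, and let $\Rat_{t+1}$ consist of the profiles at which every player has a point justification from $\Rat_t$. Define the stages $\RatB_t$ in the same way with beliefs. By induction the stages are non-increasing, $\NE\subseteq\Rat\subseteq\Rat_t$, and $\NE\subseteq\RatB\subseteq\RatB_t$. All profiles in $\Rat_1$ and $\RatB_1$ are interior.

\subsection{Cascades}

\begin{definition}[Cascades]
Start from $C=\emptyset$ and add players one at a time for as long as possible. In the \emph{point cascade}, $i$ may join if $b_i\le|C|$. In the \emph{belief cascade}, $i$ may join if $b_i<|C|$, or if $|C|\le1$ and $B_i\subseteq C$. The final sizes are $c(G)$ and $c^\beta(G)$.
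\end{definition}

A player who may join $C$ may also join any superset of $C$, so the final sets do not depend on the order of entry. In particular, $c(G)=n$ exactly when the $k$-th smallest $b_i$ is at most $k-1$ for all $k$.

\begin{example}\label{ex:cascade}
The \emph{hierarchy}, in which $i$ observes $i+1,\dots,n$, has $b_k=k-1$. Hence $c=n$ and $c^\beta=2$. Adding the links $(k,1)$ for all $k\ge3$ gives $c^\beta=n$. If every player has a blind spot, then $c=c^\beta=0$.
\end{example}

Whenever one variant is under discussion, we write $c$ for the size of its cascade and number the members $1,\dots,c$ in order of entry. If $c\ge1$ then $B_1=\emptyset$. So at every profile surviving one round, $x_1$ is the unique best response to $x_{-1}$.

\paragraph{Convention for beliefs.}
Suppose the belief cascade has $c\ge2$. Then $B_2\subseteq\{1\}$, so player~2's view determines a profile within $\RatB_1$. Her only justification from $\RatB_1$ at a profile $x\in\RatB_2$ is therefore the point mass at $x$. Our upper bounds on $\RatB$ use no other justifications of player~2. In those arguments, and in the next lemma, we count her as observing everyone and put $B_2=\emptyset$. The stages remain those of $G$.

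\begin{lemma}[Blind spots are known by earlier players]\label{lem:hall}
Let $k\le c$ and $\emptyset\ne T\subseteq B_k$. The number of players $j<k$ who know a member of $T$ is at least $|T|$ in the point cascade, and at least $|T|+1$ in the belief cascade.
\end{lemma}

\begin{proof}
Let $j\le k$ be minimal with $T\subseteq B_j$. Each of $1,\dots,j-1$ knows a member of $T$. In the point cascade $|T|\le b_j\le j-1$. In the belief cascade $j\ge3$, so $|T|\le b_j\le j-2$.
\end{proof}

\subsection{Regular games}

A \emph{pattern} describes finitely many profiles and the first-order conditions that link them. It consists of
\begin{itemize}
  \item a number $m\ge1$ and, for each player, a partition of $\{1,\dots,m\}$, such that any two indices are separated by at least one of the partitions;
  \item a set of \emph{equations} $(j,I)$ with $j\in N$ and $\emptyset\ne I\subseteq\{1,\dots,m\}$, such that the sets $I$ belonging to the same player are pairwise disjoint.
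\end{itemize}
A \emph{realization} consists of interior profiles $y^1,\dots,y^m$, with $y^r_j=y^s_j$ exactly when $r$ and $s$ share a block of $j$'s partition, and of a strictly positive probability vector $\mu^{j,I}$ on $I$ for each equation. It is a \emph{solution} if $\sum_{r\in I}\mu_r^{j,I}g_j(y^r)=0$ for every equation. Let $v$ be the total number of blocks, $e$ the number of equations, and $w=\sum_{(j,I)}(|I|-1)$. The \emph{excess} of the pattern is the number of scalar unknowns minus the number of scalar equations,
\[
  \delta=d(v-e)+w .
\]
A game is \emph{regular} for the pattern if the solutions form a smooth manifold of dimension $\delta$, possibly empty, and necessarily empty if $\delta<0$. It is \emph{regular} if this holds for every pattern.

\begin{lemma}\label{lem:regular}
Generic smooth games are regular. Moreover, fix $u\in\Games$ and $m_0\ge1$. For Lebesgue-almost every $n$-tuple $p$ of polynomials of degree at most $2m_0$ with $u+p\in\Games$, the game $u+p$ is regular for all patterns with $m\le m_0$.
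\end{lemma}

\begin{proof}
Fix a pattern with $m\le m_0$. Its realizations form a manifold $Z$ of dimension $dv+w$, and its equations define a smooth map $F_u:Z\to\R^{de}$. It suffices that $0$ be a regular value of $F_u$.

The profiles in a realization are distinct. The polynomial $\langle\xi,x-y^r\rangle\prod_{s\ne r}|x-y^s|^2$ has zero gradient at each $y^s$ with $s\neq r$, and its gradient at $y^r$ is a positive multiple of $\xi$. So the gradients of each $p_j$ at the $m$ profiles can be prescribed freely. Since a player's sets $I$ are disjoint, the affine map $p\mapsto F_{u+p}(z)$ is onto for every $z\in Z$. Thus $(p,z)\mapsto F_{u+p}(z)$ is a submersion. By the parametric transversality theorem \cite[Chapter~2]{GP}, $0$ is then a regular value of $F_{u+p}$ for almost every $p$. There are finitely many patterns with $m\le m_0$, so the second claim follows.

For compact $K\subset Z$, the games for which $F_u$ has no critical zero in $K$ form an open set, which is dense by the above. Intersecting over a countable exhaustion of $Z$ and over all patterns gives the first claim.
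\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:nash} use only patterns with $m\le2(d+2)^n$. Their generic conclusions therefore also hold for almost every small polynomial perturbation, of degree at most $4(d+2)^n$, of any given smooth game.

\section{The Dimension of the Predicted Set}\label{sec:dim}

\begin{theorem}[Upper bound]\label{thm:upper}
In every regular game and on every network, $\dim\Rat\le d(n-c(G))$. If $d\ge n-2$, then also $\dim\RatB\le d(n-c^\beta(G))$.
\end{theorem}

The proof places each predicted profile in a solution of a pattern with small excess. We collect justifications in the reverse order of the cascade, so that the unknowns introduced by one player's conjectures are offset by equations of the players who joined before her.

\paragraph{Unfolding.}
Fix a variant with $c\ge1$. Start from a list of one or two distinct profiles in stage $c$. For $k=c,c-1,\dots,1$ perform \emph{step $k$}:
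\begin{quote}
For each distinct view that player $k$ has of a listed profile, choose one justification from stage $k-1$ with at most $d+1$ atoms. Record its equation~\eqref{eq:foc}, and append those of its atoms that are not yet listed.
\end{quote}
This is possible because, by induction, all listed profiles lie in stage $k$ when step $k$ begins. Step $k$ creates no new view for $k$. Steps with $B_k=\emptyset$, including step~1, append nothing, so all listed profiles lie in stage~1 and are interior. Justifications for different views of one player have disjoint supports. Hence the final list $y^1,\dots,y^m$, with the chosen weights, is a solution of a pattern, and $m\le2(d+2)^n$.

Call a coordinate or a view of $y^r$ \emph{new} if it differs from the corresponding coordinate or view of every $y^s$ with $s<r$. Define
\begin{itemize}
  \item $T_r$, the set of players whose coordinate in $y^r$ is new;
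  \item $s_r$, the number of players $k\le c$ whose step begins after $y^r$ is listed and whose view of $y^r$ is new;
  \item $w_r$, which is $0$ under point conjectures, and under belief conjectures is the number of players whose view of $y^r$ is not new.
\end{itemize}
Put $\delta_r=d(|T_r|-s_r)+w_r$.

\begin{lemma}[Conjectures add no freedom]\label{lem:count}
The pattern has excess $\delta\le\sum_r\delta_r$, and $\delta_1=d(n-c)$. Every appended profile has $\delta_r\le0$ under point conjectures. It has $\delta_r\le-1$ under belief conjectures if $d\ge n-2$.
\end{lemma}

\begin{proof}
Counting first occurrences gives $v=\sum_r|T_r|$ and $e=\sum_rs_r$. In an equation $(k,I)$, only the earliest member of $I$ can have a new view for $k$. As $k$'s sets $I$ are disjoint, $w\le\sum_rw_r$. The first profile has $|T_1|=n$, $s_1=c$ and $w_1=0$.

Let $y^r$ be appended at step $k$. It shares $k$'s view with an earlier profile, so $T_r\subseteq B_k$. Every $j<k$ who knows a member of $T_r$ has a new view of $y^r$ and is counted in $s_r$. Under point conjectures Lemma~\ref{lem:hall} gives $s_r\ge|T_r|$, so $\delta_r\le0$.

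Under belief conjectures $k\ge3$, and all listed profiles lie in $\RatB_2$. Players 1 and 2 best-respond at each of them, and both have new views of $y^r$. If $T_r=\emptyset$, this gives $\delta_r\le-2d+n-2\le-d\le-1$.

If $T_r\ne\emptyset$, then $s_r\ge|T_r|+1$ by Lemma~\ref{lem:hall}. We claim that at least three players have new views of $y^r$. This is immediate when $|T_r|\ge2$. If $T_r=\{l\}$ with $l\ge3$, take players $1,2,l$. If $T_r=\{l\}$ with $l\le2$, take players $1,2,3$. Indeed $b_3\le1$, so either player~3 observes $l$, or $B_3=\{l\}$. In the latter case her view determines a listed profile, because $l$ best-responds. This proves the claim, and so $\delta_r\le-d+n-3\le-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $c=0$ is trivial. Otherwise unfold a single predicted profile $x$. By Lemma~\ref{lem:count}, $x$ is the first profile of a solution of a pattern with $\delta\le d(n-c)$. Only finitely many patterns occur. The predicted set is thus covered by finitely many smooth images of manifolds of dimension at most $d(n-c)$.
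\end{proof}

A single open set of games attains the bounds on all networks simultaneously.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n\ge2$ and $d\ge1$ there is a non-empty open set $\mathcal V\subset\Games$ such that, for every $u\in\mathcal V$ and every network,
\[
  \dim\Rat\ge d(n-c(G)),\qquad \dim\RatB\ge d(n-c^\beta(G)).
\]
Moreover, for $u\in\mathcal V$ we have $\Rat\ne\NE$ if $c(G)<n$, and $\RatB\ne\NE$ if $c^\beta(G)<n$.
\end{theorem}

Spare unknowns alone do not prove this, because conjectures must be justified to infinite depth without leaving $X$. We ensure this by making best responses oscillate quickly.

Let $\Lambda=(\lambda_{jl})$ be an $n\times n$ matrix with zero diagonal whose other entries are algebraically independent over $\mathbb Q$. Put $\ell_j(x)=\sum_l\lambda_{jl}x_l\in\R^d$. Let $\mathcal V_\kappa$ be the set of smooth games with
\[
  g_j(x)=\tfrac12\sin(\kappa\ell_j(x))-x_j+\varepsilon_j(x),\qquad\max_{x\in X}\|\varepsilon_j(x)\|_\infty<1/\kappa\qquad(j\in N).
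\]
This set is open and contains a tracking game. Let $Q=[-\frac14,\frac14]^{nd}$. Call a pair $(J,B)$ of non-empty subsets of $N$ \emph{admissible} if $|J|=|B|$ and they are not the same singleton.

\begin{lemma}\label{lem:osc}
For all sufficiently large $\kappa$, the following holds for every $u\in\mathcal V_\kappa$, every admissible $(J,B)$ and every $x\in Q$.
\begin{enumerate}[label=(\roman*)]
  \item There is $y\in Q$ that agrees with $x$ outside $B$ and has $g_j(y)=0$ for all $j\in J$.
  \item If $i\notin J\cup B$, then $y$ can in addition be chosen with $g_i(y)$ in any prescribed open orthant of $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an admissible pair there is a bijection $J\to B$ without fixed points. By algebraic independence, the submatrix $\Lambda_{JB}$ is therefore invertible. For $i\notin J\cup B$ put $\alpha=\Lambda_{iB}\Lambda_{JB}^{-1}$. Some entry $\alpha_j$ is irrational, since otherwise $\Lambda_{iB}=\alpha\Lambda_{JB}$ would be a non-trivial rational relation among the off-diagonal entries. Fix $K$ so that, for each of the finitely many triples $(J,B,i)$, the numbers $2\pi\alpha_jk$ with $k\in\mathbb Z$ and $|k|\le K$ come within $\pi/6$ of every point of $\R/2\pi\mathbb Z$. The constants in $O(\cdot)$ below depend only on $\Lambda$, $K$ and $d$.

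(i) For $t\in(\R^d)^B$, let $y(t)$ equal $t/\kappa$ on $B$ and $x$ outside $B$. Put $x^\circ=y(0)$. For $j\in J$ let $\theta_j=\arcsin(2x^\circ_j)$, and choose $\rho_j\in[0,2\pi)^d$ congruent to $\theta_j-\kappa\ell_j(x^\circ)$ modulo $2\pi$. Given $z\in(\mathbb Z^d)^J$ with entries in $[-K,K]$, consider the equation
\begin{equation}\label{eq:fix}
  t=\Lambda_{JB}^{-1}\big(\rho+2\pi z+\eta(t)\big),\qquad
  \eta_j(t)=\arcsin\big(2y_j(t)-2\varepsilon_j(y(t))\big)-\theta_j .
\end{equation}
The point $t^\circ=\Lambda_{JB}^{-1}(\rho+2\pi z)$ is $O(1)$. For large $\kappa$ and $t$ in the closed unit ball around $t^\circ$, we have $y(t)\in Q$ and $y(t)-x^\circ=O(1/\kappa)$. Since $\arcsin$ is Lipschitz on $[-\frac34,\frac34]$, also $\eta(t)=O(1/\kappa)$. By Brouwer's theorem, \eqref{eq:fix} has a solution $t=t^\circ+O(1/\kappa)$. For $y=y(t)$ and $j\in J$,
\[
  \kappa\ell_j(y)=\kappa\ell_j(x^\circ)+(\Lambda_{JB}t)_j\equiv\arcsin\big(2y_j-2\varepsilon_j(y)\big)\pmod{2\pi},
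\]
so $g_j(y)=0$.

(ii) For this solution, $\kappa\ell_i(y)=\kappa\ell_i(x^\circ)+\alpha\rho+2\pi\alpha z+O(1/\kappa)$. The first two terms do not depend on $z$. By the choice of $K$, we can pick $z$ so that each of the $d$ coordinates is within $\pi/4$, modulo $2\pi$, of $\pi/2$ or of $-\pi/2$, as we please. Since $\frac12\sin\frac\pi4>\frac14+\frac1\kappa$ for large $\kappa$, this prescribes the signs of $g_i(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mathcal V=\mathcal V_\kappa$ with $\kappa$ large. Fix a variant and let $C$ be its cascade. If $c=n$ there is nothing to prove, as Nash equilibria exist. So let $c<n$. We show that
\[
  S=\{x\in Q:\ g_j(x)=0\text{ for all }j\in C\}
\]
is self-sustaining. At $x\in S$, the members of $C$ are justified by $x$ itself. Let $i\notin C$.

Under point conjectures $b_i\ge c+1$. Choose $B\subseteq B_i$ of size $c+1$. The pair $(C\cup\{i\},B)$ is admissible because $i\notin B$. Lemma~\ref{lem:osc}(i) gives a profile in $S$ that justifies $i$ at $x$.

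Under belief conjectures with $c=0$, the point cascade is empty too, and the preceding paragraph applies. If $c\ge1$, then $b_i\ge c$, and $B_i\not\subseteq C$ when $c=1$. So there is an admissible pair $(C,B)$ with $B\subseteq B_i$. Lemma~\ref{lem:osc}(ii) gives $2^d$ profiles in $S$ that share $i$'s view of $x$ and whose gradients $g_i$ meet every open orthant. No hyperplane strictly separates these gradients from $0$. Some distribution on the profiles therefore satisfies~\eqref{eq:foc}.

It remains to measure $S$. If $c=0$, then $S=Q$. The profile with $x_1=\frac14\one$ and all other coordinates zero has $g_1\ne0$, so it is not an equilibrium. If $c\ge1$, then in either variant we can choose $i\notin C$ and an admissible pair $(C,B)$ with $B\subseteq B_i$. By Lemma~\ref{lem:osc}(i), deleting the coordinates in $B$ maps $S$ onto a cube of dimension $d(n-c)$. By Lemma~\ref{lem:osc}(ii), $S$ contains a profile with $g_i\ne0$.
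\end{proof}

\section{Networks That Force Nash Play}\label{sec:nash}

A zero-dimensional predicted set can still contain profiles at which somebody is mistaken. To exclude these, we unfold a profile and a mistaken conjecture together. For $T\subseteq N$, let $o(T)$ be the number of players outside $T$ who observe a member of $T$.

\begin{lemma}[Disagreements are unobserved]\label{lem:twin}
Let the game be regular and let $c(G)=n$. If $x,y\in\Rat_n$ and $T=\{j:x_j\ne y_j\}$, then $o(T)=0$.
\end{lemma}

\begin{proof}
We may assume $x\ne y$. Unfold the list $y^1=x$, $y^2=y$. Then $\delta_1=0$, $T_2=T$ and $s_2=|T|+o(T)$. By Lemma~\ref{lem:count}, the pattern has excess at most $-d\,o(T)$. It has a solution, so regularity forces $o(T)=0$.
\end{proof}

Let $H_i$ be the set of players other than $i$ to whom there is no directed path from $i$.

\begin{theorem}[Generic Nash play]\label{thm:nash}
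Let $G$ be a network on $n\ge2$ players.
\begin{enumerate}[label=(\roman*)]
  \item For every $d\ge1$, $\Rat=\NE$ holds generically in $\Games$ if and only if $c(G)=n$ and $|H_i|\le1$ for all $i$. In that case $\Rat_{n+1}=\NE$ in every regular game.
  \item For $d\ge n-2$, $\RatB=\NE$ holds generically in $\Games$ if and only if $c^\beta(G)=n$. In that case $\RatB_n=\NE$ in every regular game.
\end{enumerate}
If the condition on $G$ fails, the corresponding equality fails on a non-empty open set of games.
\end{theorem}

\begin{proof}
\emph{Sufficiency in (i).} Let $x\in\Rat_{n+1}$, and let $y\in\Rat_n$ justify player $i$ at $x$. The set $T=\{j:x_j\ne y_j\}$ does not contain $i$, and by Lemma~\ref{lem:twin} no edge enters it. Hence $T\subseteq H_i$. Player~1 observes everyone, so a non-empty $H_i$ contains her. Thus $T\subseteq\{1\}$. But player~1 plays her unique best response at both $x$ and $y$, so $y=x$. Hence $i$ best-responds at $x$.

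\emph{Sufficiency in (ii).} Unfold a single profile $x\in\RatB_n$. By Lemma~\ref{lem:count} the excess is at most $-(m-1)$, so regularity forces $m=1$. Every player is then justified by the point mass at $x$.

\emph{Necessity.} If the relevant cascade is incomplete, apply Theorem~\ref{thm:lower}. It remains to treat point conjectures when some $H_i$ contains two players $a$ and $b$. Let $\varphi(s)=\frac12\sin(\pi s)$, so that $\varphi(\pm\frac12)=\pm\frac12$ and $\varphi'(\pm\frac12)=0$. Consider the tracking game
\begin{equation}\label{eq:coord}
  f_a=\varphi(x_b),\qquad f_b=f_i=\varphi(x_a),\qquad f_j=0\quad(j\ne a,b,i).
\end{equation}
Let $x^\pm$ have $x_a=x_b=\pm\frac12\one$, $x_i=\frac12\one$, and all other coordinates zero. Then $x^+$ is an equilibrium. At $x^-$ everybody except $i$ best-responds, and $g_i(x^-)=-\one$. The Jacobian of $(g_j)_{j\in N}$ is minus the identity at both profiles.

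By the implicit function theorem, every nearby game has an equilibrium $\tilde x^+$ near $x^+$. By a second application, it has a profile $\tilde x^-$ near $x^-$ that agrees with $\tilde x^+$ outside $H_i$ and at which all members of $H_i$ best-respond. No player outside $H_i$ observes a member of $H_i$, so $\tilde x^+$ justifies these players at both profiles. Thus $\{\tilde x^+,\tilde x^-\}$ is self-sustaining, while $g_i(\tilde x^-)\ne0$.
\end{proof}

On an undirected network, a complete cascade implies connectedness, so the condition on the sets $H_i$ is automatic. Under point conjectures the degree sequence alone then decides whether Nash play is generic.

\begin{corollary}[Fewest links]
Let $n\ge3$. The least number of links in a network on which $\Rat=\NE$ generically is $\binom n2+1$. If $d\ge n-2$, the least number for $\RatB=\NE$ is $\binom n2+n-2$.
\end{corollary}

\begin{proof}
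We have $|E|=n(n-1)-\sum_kb_k$. In the first case $b_k\le k-1$ for all $k$. Also $b_n\le n-2$, since otherwise $|H_n|=n-1\ge2$. Equality holds for the hierarchy with the added link $(n,1)$, which is strongly connected. In the second case $b_1=0$, $b_2\le1$, and $b_k\le k-2$ for $k\ge3$. Equality holds for the second network in Example~\ref{ex:cascade}.
\end{proof}

The next two examples show that neither genericity nor the bound on $d$ can be dropped.

\begin{example}[All games]\label{ex:all}
Suppose some player $i$ has two blind spots $a$ and $b$. In the game~\eqref{eq:coord}, $x^+$ justifies $i$ at $x^-$, and everybody else best-responds at both profiles. So $x^-\in\Rat\setminus\NE$. A network on which $\Rat=\NE$ in \emph{every} smooth game therefore has at least $n(n-2)$ links.
\end{example}

\begin{example}[Beliefs in low dimension]\label{ex:small}
Let $1\le d\le n-3$. Let players $1,2,3$ observe everyone, and let $B_k=\{1,2\}$ for $k\ge4$. Then $c^\beta(G)=n$. Write $x_{k,a}$ for the $a$-th coordinate of $x_k$, and take the targets
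\[
  f_1=\varphi(x_2),\qquad f_2=f_4=\dots=f_n=\varphi(x_1),\qquad f_{3,a}=\varphi(x_{1,a})\,\varphi(x_{3+a,a})\quad(a=1,\dots,d).
\]
We look for two profiles $x^\pm$ that agree outside $\{1,2\}$, at which players $1,2,3$ best-respond, and such that $p_kg_k(x^+)+(1-p_k)g_k(x^-)=0$ for $k\ge4$. Fixing $p_k=\frac12$ for $k>3+d$ makes this a square system. It is solved by $x^\pm=(\pm\frac12\one,\pm\frac12\one,0,\dots,0)$ with all $p_k=\frac12$. The linearized equations are
\[
  \dot x^\pm_1=\dot x^\pm_2=0,\qquad \dot x_k=\dot p_k\one\quad(k\ge4),\qquad \dot x_{3,a}=\pm\tfrac\pi4\,\dot x_{3+a,a}\quad\text{(both signs)},
\]
and they have only the zero solution. The solution therefore persists in all nearby games. It gives a self-sustaining pair with $g_4(x^+)$ close to $\frac12\one$. Hence $\RatB\ne\NE$ on an open set.
\end{example}

\begin{remark}[Infinite witnesses are the rule]
FayazBakhsh and Fazli exhibit a game on the three-cycle whose interior predictions have only infinite witness sets under point conjectures \cite[Theorem~6.2]{FF}. In a regular smooth game on a strongly connected network, this is true of every non-equilibrium prediction. Indeed, a finite self-sustaining set $S$ solves a pattern with one equation for each view of each player. Each player has at least as many views as strategies in $S$, so $\delta\ge0$ forces equality for every player. Each strategy then determines its owner's view within $S$ and, by strong connectivity, the whole profile. Hence $S\subseteq\NE$.
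\end{remark}

\section{Finite Games with Logit Noise}\label{sec:logit}

Mixed extensions of finite games are not in $\Games$, and the conclusion of Theorem~\ref{thm:nash} fails for them: an observer who is indifferent may use any of her best responses \cite[Remark~4.3]{FF}. We now show that, with enough actions, any positive amount of logit noise restores the conclusion. Only the payoff table is required to be generic.

Let each player have the actions $A_i=\{0,\dots,d\}$, and let $x_i\in\Delta(A_i)$ be her mixed strategy. Fix a precision $\lambda>0$. Given payoff tables $\pi_i\in\R^A$, where $A=\prod_iA_i$, extended multilinearly, put
\[
  u_i(x)=\pi_i(x)-\frac1\lambda\sum_{a\in A_i}x_i(a)\log x_i(a).
\]
The Nash equilibria of $u$ are the logit equilibria of $\pi$ \cite{MP}. We define the predicted sets and their stages for $u$ as before.

Let $h(x_i)=(\log(x_i(a)/x_i(0)))_{a=1}^d$, a diffeomorphism from the open simplex onto $\R^d$. A belief of player $i$ induces a distribution $t\in\R^{A_{-i}}$ on her opponents' action profiles. Her unique best response to it is given by
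\begin{equation}\label{eq:logit}
  h(x_i)=M_it,\qquad M_i(a,a_{-i})=\lambda\big(\pi_i(a,a_{-i})-\pi_i(0,a_{-i})\big).
\end{equation}

\begin{theorem}[Finite games]\label{thm:logit}
Let $\lambda>0$ and $d>n\,2^{n^2+n+1}$. For Lebesgue-almost every $\pi$, the set of logit equilibria equals
\begin{enumerate}[label=(\roman*)]
  \item $\Rat=\Rat_{n+1}$ on every network with $c(G)=n$ and $|H_i|\le1$ for all $i$;
  \item $\RatB=\RatB_{n+1}$ on every network with $c^\beta(G)=n$.
\end{enumerate}
\end{theorem}

Multilinear payoffs cannot be perturbed independently at arbitrary distinct profiles. We therefore repeat the count with affine independence in place of distinctness.

\begin{proof}
Fix one of the finitely many networks and a variant whose cascade is complete. The linear map $\pi\mapsto M=(M_i)_i$ is onto a space $\mathcal M$, so we may work with null sets in $\mathcal M$. Call $M$ \emph{bad} if stage $n$ contains profiles $x,y$ such that $T=\{j:x_j\ne y_j\}$ has $o(T)\ge1$.

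It suffices to show that the bad $M$ form a null set. For other $M$, the sufficiency proof of Theorem~\ref{thm:nash}(i) gives (i). For (ii), let $y\in\RatB_n$ be an atom of a justification of $i$ at $x\in\RatB_{n+1}$. Then $T\subseteq B_i$. If $T$ were non-empty, Lemma~\ref{lem:hall} would give $o(T)\ge1$. So $y=x$.

\emph{Unfolding.} Let $M$ be bad, and start a list with $y^1=x$ and $y^2=y$. For each listed profile now put
\[
  T_r=\big\{j:\ y^r_j\notin\aff\{y^s_j:s<r\}\big\},
\]
so that $T_1=N$ and $T_2=T$. For $k=n,\dots,1$, step $k$ examines each pair $(k,r)$ such that $y^r$ was listed before the step and $T_r\cap\cN_k\ne\emptyset$. It chooses a justification of $k$ at $y^r$ from stage $k-1$, and proceeds as follows.
\begin{itemize}
  \item Under point conjectures, append the atom, even if it is already listed, and \emph{record} $(k,r)$.
  \item Under belief conjectures, check whether some atom has a coordinate outside the affine hull of that player's currently listed strategies. If so, append one such atom and record nothing. Otherwise record $(k,r)$.
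\end{itemize}
Each step at most doubles the list, so its final length is $m\le2^{n+1}$. All listed profiles lie in stage~1 and are interior.

The index $1$ is examined $n=|T_1|$ times, and the index $2$ at least $|T_2|+1$ times. A profile $y^r$ appended at step $k$ has $T_r\subseteq B_k$. Under point conjectures, Lemma~\ref{lem:hall} shows that $r$ is examined at least $|T_r|$ times. Under belief conjectures $T_r\neq\emptyset$, so $r$ is examined at least $|T_r|+1$ times, while exactly one pair goes unrecorded for each appended profile. In both variants, at least $1+\sum_r|T_r|$ pairs are recorded.

For a recorded pair $(k,r)$, let $t^{k,r}\in\R^{A_{-k}}$ be the distribution induced by the chosen justification. Its marginal on each $l\in N_k$ is $y^r_l$. By~\eqref{eq:logit} and the recording rule,
\begin{equation}\label{eq:tensor}
  M_kt^{k,r}=h(y^r_k),\qquad t^{k,r}\in\bigotimes_{l\ne k}\operatorname{span}\{y^1_l,\dots,y^m_l\}.
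\end{equation}

\emph{Independent equations.} Call $(j,r)$ \emph{free} if $j\in T_r$ and $h(y^r_j)\notin\aff\{h(y^s_j):s<r\}$. For every $j\in T_r$ such that $(j,r)$ is not free, delete $(j,r)$ from the record if it is there. If $f$ pairs are free and $e$ pairs remain recorded, then $e\ge f+1$.

For each $k$, the remaining vectors $t^{k,r}$ are linearly independent. Suppose instead that $t^{k,r}=\sum_{s<r}\gamma_st^{k,s}$, the sum running over remaining pairs. Adding up the entries gives $\sum_s\gamma_s=1$. Taking marginals gives $T_r\cap N_k=\emptyset$, so $k\in T_r$. Applying $M_k$ shows that $(k,r)$ is not free. It was therefore deleted, a contradiction.

\emph{Dimension count.} There are finitely many possibilities for $m$, the sets $T_r$, the free pairs and the remaining record. Fix one of them, and describe the configuration by the following parameters.
\begin{itemize}
  \item For each free pair $(j,r)$, take the $d$ coordinates of $y^r_j$.
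  \item For each other $(j,r)$, take the fewer than $m$ coefficients that express $y^r_j$ (if $j\notin T_r$) or $h(y^r_j)$ (if $j\in T_r$) as an affine combination of its predecessors.
  \item For each of the at most $nm$ remaining recorded pairs, take $m^{n-1}$ coefficients that express $t^{k,r}$ as in~\eqref{eq:tensor}.
\end{itemize}
There are at most $df+nm^2+nm^n\le df+2nm^n$ parameters. They determine the listed strategies and the vectors $t^{k,r}$ smoothly, on the open set where the strategies are interior and each player's vectors are independent. Over this open set, the equations in~\eqref{eq:tensor} impose $de$ independent linear conditions on $M$. The pairs of parameters and matrices that satisfy them thus form a manifold of dimension at most
\[
  \dim\mathcal M+df+2nm^n-de\;\le\;\dim\mathcal M-d+n\,2^{n^2+n+1}\;<\;\dim\mathcal M .
\]
Its projection to $\mathcal M$ is null, and finitely many such projections cover the bad $M$.
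\end{proof}

Limits of logit equilibria as $\lambda\to\infty$ are Nash equilibria of $\pi$ \cite{MP}. Under the hypotheses of Theorem~\ref{thm:logit}, along any given sequence of vanishing noise levels and for almost every $\pi$, every limit of predicted profiles is therefore a Nash equilibrium of the unperturbed game.

\section{Conclusion}

In generic smooth games, reasoning about other players' rationality can replace about half of the observations in the complete network, and no more. This holds under point conjectures in every dimension, and under belief conjectures when $d\ge n-2$. The distribution of the links matters more than their number. A graded sequence of informed players, starting from one who sees everything, constrains each of its members in turn. If everybody has even one blind spot, the predicted set can have full dimension. The inferences involved rely on exact observation of strategies and exact knowledge of payoffs, as does full revelation by prices.

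Four questions are left open. First, Example~\ref{ex:small} shows that belief conjectures with $d<n-2$ require a different criterion, which we do not have. Second, when strategy spaces have different dimensions, a player may contribute only part of her first-order condition, and the cascade must be refined. Third, for finite games with logit noise we have not shown that the conditions on the network are necessary, and we have not tried to minimize the number of actions. Finally, it would be useful to know how precisely strategies must be observed for the predictions to be close to equilibrium.

\end{document}
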